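# How Many Variables of a Conditionally Stationary Time Series Must Be Observed? A Sharp Threshold for Generic, Asymptotically Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditionally stationary time series, each of $N$ variables has a hidden state that selects its outgoing edges. Balsells-Rodas et al. (2025) identify the resulting conditional summary graph when every variable is observed. We show how far full observation can be relaxed for scalar variables with Gaussian noise and initial values, asymptotically linear mechanisms, and at least two states with distinct sets of children. The answer depends on how fast the state probabilities may vanish.

If they are at least $\exp(-o(\|x\|^2))$, then the law of **one variable** over $6N$ steps identifies every strongly connected graph, together with $N$ and the number of states. Identifiability here is among models of this class with generic parameters. The states may otherwise depend arbitrarily on the whole history, including the hidden variables.

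This tail condition is sharp. If decay like $\exp(-\delta\|x\|^2)$ is allowed for any fixed $\delta>0$, then **all $N$ variables** are needed, already for a generic linear cycle whose edges switch on and off.

## 1 Introduction

Causal discovery from time series usually assumes that every relevant variable is measured. For stationary linear Gaussian dynamics there is a simple obstacle to dropping this assumption: a rotation of the hidden coordinates can change the graph without changing the observed law.

Balsells-Rodas et al. (2025) introduced *conditionally stationary* time series, in which each variable has its own discrete state. Their identifiability theory, which supports the SDCI method, allows the states to depend on the observations in any way, but it needs all variables. Their model has a feature that suggests fewer might do. A state controls the edges *leaving* one variable, so a switch changes a single column of the transition matrix. A typical rotation destroys this structure.

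The difficulty is that the switches are hidden too, and may be triggered by the variables that we cannot see. We distinguish two cases by the probability of a state configuration given the history $x$.

**States $\delta$-tempered:** this probability is at least a positive constant times $\exp(-\delta\|x\|^2)$.

**States tempered:** the states are $\delta$-tempered for every $\delta>0$. This includes any softmax of Lipschitz neural networks.

We work with scalar variables, Gaussian noise and initial values, asymptotically linear mechanisms, and $K\ge2$ states with distinct sets of children. Our results are the following.

- **Upper bound.** Among generic models with tempered states, one observed variable in each sink component of the summary graph identifies the entire conditional summary graph. Sequences of length $6N$ suffice (Theorem 4.4).
- **Lower bound.** For every $\delta>0$, suitable $\delta$-tempered states can conceal small changes to the edges into any hidden variable that has a childless state (Theorem 4.5). On a cycle of on/off edges, the number of variables needed therefore jumps from $1$ to $N$ (Corollary 6.1).
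- **Further limits.** No sink component can be omitted, and the sequence length is optimal up to a factor of six. With one shared weight in place of generic weights, a strongly connected graph can require at least $N/3$ observed variables (Section 6).

## 2 Background

### 2.1 Conditionally Stationary Time Series

Let $\mathcal V=\{1,\dots,N\}$, $x_t\in\mathbb R^N$ and $s_t\in\mathcal U=\{1,\dots,K\}^N$. In state $k$, variable $i$ has the children $\mathcal C^{(i)}_k\subseteq\mathcal V\setminus\{i\}$. These sets form the *conditional summary graph*, and their union over $k$ is the *summary graph*. Each variable also affects itself. A state without children is *silent*.

Assumptions (m1–m4) of Balsells-Rodas et al. (2025) give the transitions
$$x_{t+1}=f_{s_t}(x_t)+\sigma\varepsilon_{t+1},\qquad \varepsilon_{t+1}\sim\mathcal N(0,I),$$
where the noise is independent of the past. Coordinate $j$ of $f_u$ depends only on $x^{(j)}$ and on those $x^{(i)}$ with $j\in\mathcal C^{(i)}_{u_i}$. We keep their structural assumption.

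**(a1) Distinct children:** $\mathcal C^{(i)}_k\ne\mathcal C^{(i)}_{k'}$ for all $i$ and all $k\neq k'$.

Under (a1) and a faithfulness condition, they show that the law of $x_{1:T}$ determines the conditional summary graph up to relabelling of each variable's states.

### 2.2 State Mechanisms

The state $s_t$ is drawn with probabilities $\pi_t(u\mid x_{1:t},s_{1:t-1})$, which are unknown measurable functions. The states are *$\delta$-tempered* if there is $c>0$ such that
$$\pi_t(u\mid x_{1:t},s_{1:t-1})\ge c\,\exp(-\delta\|x_{1:t}\|^2)$$
for all $t\le T$ and all arguments.

A softmax of Lipschitz logits is at least $c\exp(-C\|x_{1:t}\|)$, so it is tempered. This covers SDCI's determined and recurrent state decoders with Lipschitz activations. Markov chains with positive initial and transition probabilities are also tempered. Deterministic switching is not.

## 3 Partially Observed Models

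We observe only $y_t=Hx_t$, the coordinates in a nonempty set $\mathcal O=\{1,\dots,|\mathcal O|\}$. Both $N$ and $K$ are unknown.

**(h1) Asymptotic linearity:** $x_1\sim\mathcal N(\mu,P)$ with $P\succ0$, we have $\sigma>0$, and
$$f_u(x)=A(u)x+b_u(x).$$
The diagonal of $A(u)$ is $(\lambda_1,\dots,\lambda_N)$. Its $(j,i)$ entry is a nonzero weight $a_{ijk}$ if $k=u_i$ and $j\in\mathcal C^{(i)}_k$, and its other off-diagonal entries vanish. The unknown measurable functions $b_u$ are sublinear: for every $\eta>0$ there is $C_\eta$ with $\|b_u(x)\|\le\eta\|x\|+C_\eta$.

For example, $b_u$ may be any bounded nonlinearity that respects the graph. The model is *linear* if every $b_u=0$. We write $\theta=(\lambda,a,P,\sigma^2)$.

## 4 Theoretical Considerations

**Definition 4.1 (Identifiability under partial observation).** A family of models is *identifiable from $y_{1:T}$* if the following holds for any two members with the same law of $y_{1:T}$. They have $N=\hat N$ and $K=\hat K$, and there are a permutation $\rho$ of $\mathcal V$ fixing $\mathcal O$ pointwise and permutations $\tau_i\in S_K$ such that
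$$\hat{\mathcal C}^{(\rho(i))}_{\tau_i(k)}=\rho\big(\mathcal C^{(i)}_k\big)\quad\text{for all } i,k.$$

**Remark 4.2.** As in Balsells-Rodas et al. (2025), both models must belong to the family, and the state mechanism is not a target. In particular, we make no claim about competing models that violate (h3) below.

We use three more assumptions.

**(h2) Reachability:** every variable has a directed path to $\mathcal O$ in the summary graph. Equivalently, $\mathcal O$ meets every *sink component*, meaning a strongly connected component with no outgoing edge.

**(h3) Nondegeneracy:** $\theta$ satisfies the finitely many conditions (g1–g5) of Appendix A.2.

**(h4) Tempered states.**

**Proposition 4.3.** *Fix a graph satisfying (a1) and (h2). Then (h3) holds whenever the coordinates of $\theta$ are algebraically independent over $\mathbb Q$. The set of $\theta$ where it fails lies in a proper algebraic subset.*

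**Theorem 4.4.** *The family of all models with $K\ge2$ and $N\le T/6$ that satisfy (a1) and (h1–h4) is identifiable from $y_{1:T}$. The slopes $(\lambda,a)$ are also determined, up to the same relabellings and a rescaling of each hidden variable.*

*Proof sketch.* Appendix A gives the proof in three steps.

(i) Each state path defines a Gaussian covariance matrix for $y$. The tails of the observed density reveal the minimum of the associated quadratic forms, whatever the tempered state mechanism is. Near a noise-free trajectory this minimum isolates the path that generated it, apart from its last steps. We thus recover the unlabelled set of covariance matrices.

(ii) A suitable constant stretch of states can be recognised from its covariance. It fixes a coordinate system for the hidden variables. Counting and cancellation then give the set $\{A(u)\}$ up to one common similarity.

(iii) The edges of the convex hull of this set are parallel to single-column matrices. This forces the similarity to be a scaled permutation.

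The next result shows that (h4) cannot be relaxed to any fixed $\delta$.

**Theorem 4.5.** *Fix $T$ and $\delta>0$. Consider a linear model in which some variable $h$ has a silent state. Form a second linear model by adding, deleting or reweighting edges into $h$. The two models can be given strictly positive state mechanisms under which the other $N-1$ variables have the same joint law up to time $T$. If all weight changes are sufficiently small, counting absent edges as zero, both mechanisms are $\delta$-tempered.*

*Proof sketch.* Let $h$ be active only on the overlap of its two predictive densities. Its value then has the same law in both models whenever it affects another variable. Appendix B gives the construction and the tail bound.

## 5 Related Work

Identifiability is known for switching dynamical systems (Balsells-Rodas et al., 2024), with extensions to several lags (Balsells-Rodas et al., 2026a), recurrent switches (Balsells-Rodas et al., 2026b) and instantaneous effects (Hulsman et al., 2026). These works allow more general nonlinear transitions than (h1). Their observations, however, have at least the dimension of the continuous state. Theorem 4.4 allows one observed coordinate and arbitrarily many hidden ones.

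For stationary autoregressions, Geiger et al. (2015) identify parts of the transition matrix with at most as many hidden as observed variables. Salehkaleybar et al. (2018) study acyclic hidden subgraphs. For jump linear systems, Petreczky and Vidal (2014) develop a realisation theory that uses the mode process, while Vidal et al. (2002) treat unknown deterministic switching. We know of no earlier result that recovers the hidden graph when an unknown function of the hidden variables drives the switches.

Several of our tools are classical. Separating mixture components by tail behaviour goes back to Teicher (1963), and resembles identification at infinity in selection models (Chamberlain, 1986). We factor cross-covariances as in realisation theory (Ho and Kalman, 1966). Low-rank differences between mechanisms also determine latent coordinates in Squires et al. (2023). Theorem 4.5 applies the overlap construction of a maximal coupling recursively. It is related to the non-identifiability of data that are missing not at random (Molenberghs et al., 2008).

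## 6 Examples

### 6.1 On/Off Networks

An *on/off network* has $K=2$, with one silent and one non-silent state per variable. Balsells-Rodas et al. (2025) use this interpretation of the states for gene regulation.

**Corollary 6.1.** *Consider a strongly connected on/off network in which no variable is a child of all the others, such as a directed cycle with $N\ge3$. For almost every $\theta$:*

1. *Any single variable identifies the graph within the family of Theorem 4.4, provided $T\ge6N$.*
2. *Let $\delta>0$, $T$ and $\mathcal O\ne\mathcal V$ be arbitrary. There is a linear model with this graph and this $\theta$, and another with one more edge, that have the same law of $y_{1:T}$. Both satisfy (a1) and (h1–h3) and have $\delta$-tempered states.*

*Proof.* Take $\theta$ algebraically independent. Part 1 follows from Proposition 4.3 and Theorem 4.4.

For part 2, choose $h\notin\mathcal O$ and some $i\ne h$ that is not a parent of $h$. Add $i\to h$ to the non-silent state of $i$, with a small weight algebraically independent of $\theta$. This preserves (a1) and (h1–h3). Now apply Theorem 4.5. ∎

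### 6.2 Sinks and Sequence Length

In the remaining examples the model is linear and the states are i.i.d. uniform.

Suppose that $\mathcal O$ misses a sink component. No variable outside that component depends on it, so the edges into it have no effect on the law of $y$. Hence (h2) is needed.

Next take the on/off cycle $N\to N-1\to\dots\to1\to N$, with $N\ge3$ and $\mathcal O=\{1\}$. Adding the edge $2\to N$ first changes variable $N$ at time $2$. The change cannot reach variable $1$ before time $N+1$. Thus $T\ge N+1$ is necessary, whatever the weights.

### 6.3 Shared Edge Types

Assumption (m5) of Balsells-Rodas et al. (2025) shares a few functions among all edges. Such ties can invalidate the conclusion of Theorem 4.4.

**Proposition 6.2.** *For $N=3m\ge6$ there is a strongly connected linear model satisfying (a1), with $K=2$, a single edge weight and a single self-weight, whose graph is not determined by any set of fewer than $N/3$ variables.*

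*Proof.* Arrange $m$ triples $V_1,\dots,V_m$ in a cycle. The state of a variable selects which of the other two members of its triple is its child. In both states, every variable in $V_l$ also points to the first member of $V_{l+1}$. All edges have weight $\alpha\ne0$, and all self-weights equal $\lambda$.

Some triple $V_l$ is unobserved. The remaining variables depend on it only through its sum $z_t$, and
$$z_{t+1}=(\lambda+\alpha)z_t+\alpha\sum_{i\in V_{l-1}}x^{(i)}_t+\sigma\sum_{i\in V_l}\varepsilon^{(i)}_{t+1}.$$
Redirect the three edges entering $V_l$ to three different members. This recursion is unchanged, and so is the observed law. The in-degrees in $V_l$ change from $(5,2,2)$ to $(3,3,3)$, so the summary graphs are not isomorphic. ∎

## 7 Conclusions

For generic, asymptotically linear models with tempered states and distinct sets of children, full observation can be reduced to one variable per sink component. Allowing any Gaussian rate of decay in the state probabilities can make full observation necessary again.

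These results concern exact laws. The proof uses rare events and gives no sample-size guarantee. Finite-sample recovery and mechanisms without asymptotic slopes remain open.

## A Identifiability Proofs

### A.1 Preliminaries

A *word* is a sequence $w\in\mathcal U^n$. Put $A_w=A(w_n)\cdots A(w_1)$, with $A_w=I$ for the empty word. The *frozen system* of $w$ is
$$x_1\sim\mathcal N(0,P),\qquad x_{t+1}=A(w_t)x_t+\sigma\varepsilon_{t+1}.$$
For this system we define four matrices.

- $\Omega(w)$ stacks the blocks $HA_{w_{1:r}}$ for $r=0,\dots,n$.
- $\Sigma(w)$ is the covariance of $y_{1:n+1}$ when $P=0$ and $\sigma=1$.
- $\Gamma(w)=\Omega(w)P\Omega(w)^\top+\sigma^2\Sigma(w)\succ0$ is the covariance of $y_{1:n+1}$.
- $R(w)=\operatorname{Cov}(x_{n+1},y_{1:n+1})$.

Consider a concatenation $v'zw$ with $|v'|=N-1$, where $z$ may be empty. Let $Y$ be its last $|w|+1$ observations. Then $\Gamma(v'zw)$ contains the submatrices
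$$\operatorname{Cov}(Y,y_{1:N})=\Omega(w)A_zR(v'),\tag{1}$$
$$\operatorname{Cov}(Y)=\Omega(w)P'\Omega(w)^\top+\sigma^2\Sigma(w),\tag{2}$$
where $P'$ is the covariance of $x$ at the start of that window.

### A.2 Nondegeneracy

Assumption (h3) requires a configuration $u_*$ with the following properties. Write $A_*=A(u_*)$. Let $v$ and $f$ consist of $N-1$ and $2N$ copies of $u_*$, and let $B=\operatorname{range}\Omega(f)$.

**(g1)** Every $A(u)$ is invertible, and $\Omega(v)$ and $R(v)$ have rank $N$.

**(g2)** If $1\le|s|\le5N$, $|w|=|sv|$ and $\Omega(w)Pe_1=\Omega(sv)Pe_1$, then $w$ begins with $s$.

**(g3)** If $|w|=2N$, $\operatorname{range}\Omega(w)=B$ and $\operatorname{range}(\Sigma(w)-\Sigma(f))\subseteq B$, then $\Omega(w)=\Omega(f)$.

**(g4)** Distinct words of length $2N+1$ have distinct products $A_w$.

**(g5)** The sum of Kronecker powers $\sum_{w\in F}A_w^{\otimes m}$ is invertible for every nonempty $F\subseteq\mathcal U^{2N}$ and every $1\le m\le K^N$.

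*Proof of Proposition 4.3.* The failure set is semialgebraic, and algebraically independent points are dense. If it contains no such point, it has empty interior and so lies in a proper algebraic subset. We may therefore assume that $\theta$ is algebraically independent. Every rational equation over $\mathbb Q$ that holds at $\theta$ is then an identity.

Entry $(j,i)$ of $A_w$ is a sum over walks from $i$ to $j$. At step $r$, a walk either stays at its vertex $l$, with factor $\lambda_l$, or follows an edge active under $w_r$, with that edge's weight. These polynomials have nonnegative coefficients.

By (h2), we can select for each hidden variable an edge to a variable closer to $\mathcal O$. Choose $u_*$ to activate all selected edges. They give a simple path $\gamma_j$ from each $j$ to $\mathcal O$, of length at most $N-1$. The path is empty if $j\in\mathcal O$.

**Condition (g1).** At $a=0$ we have $\det A(u)=\prod_i\lambda_i$, so this determinant is a nonzero polynomial.

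For the ranks, give the selected edges weight one, set all other weights to zero, and take distinct nonzero $\lambda_i$. The eigenvector of $A_*$ for $\lambda_j$ is supported on $\gamma_j$. Its entry at each later vertex $l$ is the preceding entry divided by $\lambda_j-\lambda_l$. Hence $H$ annihilates no eigenvector. The kernel of $\Omega(v)$ is $A_*$-invariant by Cayley–Hamilton and lies in $\ker H$, so it is zero. Setting also $P=I$ and $\sigma=0$ gives $R(v)=A_v\Omega(v)^\top$, which has rank $N$.

**Condition (g2).** The entries of $Pe_1$ are algebraically independent over $\mathbb Q(\lambda,a)$. Thus $\Omega(w)=\Omega(sv)$ as polynomial matrices. Put $m=|s|$, and let $a(\gamma_j)$ be the product of the weights on $\gamma_j$ under $u_*$.

The monomial $\lambda_j^m a(\gamma_j)$ occurs in column $j$ of $\Omega(sv)$. A walk from $j$ with this monomial must wait $m$ steps and then follow $\gamma_j$. So under both words, $\gamma_j$ can be traversed starting at step $m+1$.

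Let $j\in\mathcal C^{(i)}_k$. We claim that, for either word, the monomial
$$a_{ijk}\,\lambda_j^{m-1}a(\gamma_j)$$
occurs in column $i$ exactly when the first letter puts $i$ in state $k$. If it does so, the walk that moves to $j$, waits, and follows $\gamma_j$ has this monomial. Conversely, there is no factor $\lambda_i$, so a walk with this monomial must leave $i$ at once. If it left along an edge of $\gamma_j$, it could never return to $i$ to use $a_{ijk}$. Its first factor is therefore $a_{ijk}$, which proves the claim.

By (a1), each variable has at most one silent state. Hence $w_1=s_1$. Drop the first block, cancel $A(s_1)$, and repeat.

**Condition (g3).** We first show that
$$HA(u)^{-1}=HA_*^{-1}\quad\Longrightarrow\quad u=u_*.\tag{3}$$
The hypothesis says that $HA_*^{-1}(A(u)-A_*)=0$. Set every $\lambda_i=1$. Set the weights used by $u_*$ to $-\eta$ and all others to $\eta$, for small $\eta>0$. By the Neumann series and the paths $\gamma_j$, the matrix $HA_*^{-1}$ is nonnegative and has no zero column. If $u\neq u_*$, then $A(u)-A_*$ is nonnegative, and it is nonzero by (a1). Their product is then nonzero, which proves (3).

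Now let $w$ be as in (g3), and put $D=\Sigma(w)-\Sigma(f)$. Choose $N$ rows from blocks $0,\dots,N-1$ of $\Omega(f)$ that form an invertible matrix $\Omega_0$. Let $D_0$ be the corresponding principal submatrix of $D$. Since $D$ is symmetric with range in $B$,
$$D=LD_0L^\top,\qquad L=\Omega(f)\Omega_0^{-1}.$$
The nonzero entries in block $n$ of $L$ are homogeneous rational functions of $(\lambda,a)$ of degree at least $n-N+1$. The entries of $D_0$ are polynomials. So the diagonal entries of $D$ in block $n$ have no terms of degree below $2(n-N+1)$.

For $o\in\mathcal O$, the diagonal entry of $\Sigma(w)$ in block $n$ is
$$\sum_{m=0}^{n-1}\sum_i\big(A_{w_{n-m+1:n}}\big)_{oi}^2 ,$$
and the term indexed by $m$ is homogeneous of degree $2m$. Comparing degree $2(n-N)$ gives
$$\sum_i\big(A_{w_{N+1:n}}\big)_{oi}^2=\sum_i\big(A_*^{\,n-N}\big)_{oi}^2,\qquad N\le n\le2N.$$

Assign multidegree $e_j-e_i$ to $a_{ijk}$ and multidegree zero to $\lambda_i$. The $i$-th square on either side has multidegree $2(e_o-e_i)$, so the squares agree separately. The polynomials being squared have nonnegative coefficients, so they also agree. Thus
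$$HA_{w_{N+1:n}}=HA_*^{\,n-N},\qquad N\le n\le2N.$$

Write $\Omega(w)=\Omega(f)G$ with $G$ invertible. Blocks $N,\dots,2N$ and (g1) give $A_{w_{1:N}}=A_*^NG$. Suppose that $A_{w_{1:r}}=A_*^rG$ for some $r\ge1$. Block $r-1$ then gives $HA(w_r)^{-1}=HA_*^{-1}$. By (3), $w_r=u_*$, and so $A_{w_{1:r-1}}=A_*^{r-1}G$. Descending to $r=0$ yields $G=I$.

**Condition (g4).** Let $|w|=n$ and $j\in\mathcal C^{(i)}_k$. The monomial $\lambda_i^{r-1}a_{ijk}\lambda_j^{n-r}$ occurs in $(A_w)_{ji}$ exactly when $w_r$ puts $i$ in state $k$. By (a1), this determines $w$.

**Condition (g5).** At $a=0$ the sum equals $|F|\,(\operatorname{diag}(\lambda)^{2N})^{\otimes m}$, so its determinant is a nonzero polynomial. ∎

### A.3 From the Observed Law to Covariances

From here on, two models in the family of Theorem 4.4 have the same law of $y_{1:T}$. Hats refer to the second model. Define
$$I_n(y)=\min_{|w|=n}y^\top\Gamma(w)^{-1}y,\qquad \mathcal S_n=\{\Gamma(w):|w|=n\}.$$

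**Lemma A.1.** *$I_n=\hat I_n$ for every $n<T$.*

*Proof.* Let $p_w(x)$ be the joint density of $x_{1:n+1}=x$ and $s_{1:n}=w$. Let $\varphi_w$ be the density of the frozen system. Then $\log(p_w/\varphi_w)$ is the sum of an affine function of $x_1$, the terms $\log\pi_t$, and the terms
$$\sigma^{-2}\big\langle x_{t+1}-A(w_t)x_t,\,b_{w_t}(x_t)\big\rangle-\tfrac12\sigma^{-2}\|b_{w_t}(x_t)\|^2 .$$
By (h1) and (h4), for every $\eta>0$ there are $c,C>0$ such that
$$c\,e^{-\eta\|x\|^2}\varphi_w(x)\le p_w(x)\le C\,e^{\eta\|x\|^2}\varphi_w(x).$$
For small $\eta$, both bounds are multiples of centred Gaussian densities. Their $y$-marginals have covariances $\Gamma^-_\eta(w)$ and $\Gamma^+_\eta(w)$, which tend to $\Gamma(w)$ as $\eta\to0$.

Equality of the observed laws therefore gives, for some $C'$,
$$\mathcal N\big(y;0,\Gamma^-_\eta(w)\big)\le C'\sum_{\hat w}\mathcal N\big(y;0,\hat\Gamma^+_\eta(\hat w)\big).$$
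This holds almost everywhere, and hence everywhere by continuity. Replace $y$ by $ry$, take logarithms, divide by $r^2$, and let $r\to\infty$. Then let $\eta\to0$. We obtain $y^\top\Gamma(w)^{-1}y\ge\hat I_n(y)$ for every $w$. So $I_n\ge\hat I_n$, and symmetry gives equality. ∎

**Lemma A.2.** *$N=\hat N$, and $\mathcal S_n=\hat{\mathcal S}_n$ for $1\le n\le5N$.*

*Proof.* Fix $s$ with $1\le|s|\le5N$, so that $|sv|<T$. Put $y^\circ=\Gamma(sv)e_1$. Every word $w$ of length $|sv|$ satisfies
$$\Gamma(w)e_1=\Omega(w)Pe_1,\qquad \Gamma(w)_{11}=P_{11}=e_1^\top y^\circ.$$
By Cauchy–Schwarz,
$$(y^\circ)^\top\Gamma(w)^{-1}y^\circ\ge P_{11},$$
with equality exactly when $\Gamma(w)e_1=y^\circ$. The word $sv$ attains equality. By (g2), every word that attains it begins with $s$.

By continuity, every minimising word begins with $s$ throughout a neighbourhood of $y^\circ$. By Lemma A.1, this neighbourhood is covered by the finitely many sets
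$$\{y:\ y^\top\Gamma(w)^{-1}y=y^\top\hat\Gamma(\hat w)^{-1}y\},$$
where $w$ begins with $s$. One of these quadratic equations must hold identically, so $\Gamma(w)=\hat\Gamma(\hat w)$ for some such pair. Restricting to the first $|s|+1$ observations gives $\Gamma(s)\in\hat{\mathcal S}_{|s|}$.

Take $s=vv$. The cross-covariance between $y_{N:2N-1}$ and $y_{1:N}$ is $\Omega(v)R(v)$, of rank $N$. In the second model it factors through $\mathbb R^{\hat N}$, so $N\le\hat N$. Exchanging the models proves both claims. ∎

### A.4 From Covariances to Transition Matrices

Let $\mathcal A=\{A(u):u\in\mathcal U\}$, and fix $\Gamma^\circ=\Gamma(vf)$. Define
$$\mathcal Z=\{A_zR(v'):\ |v'|=N-1,\ |z|=2N,\ \Gamma(v'z)=\Gamma^\circ\}.$$
Define $\hat{\mathcal Z}$ in the second model using the same matrix $\Gamma^\circ$. By (1) and (g1), all members of both sets have rank $N$. A product of sets such as $\mathcal A\mathcal Z$ means the set of all products.

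Suppose that $\Gamma(v'z)=\Gamma^\circ$. By (1), $\Omega(z)R(v')=\Omega(f)R(v)$, so $\Omega(z)$ has range $B$. By (2), $\Sigma(z)-\Sigma(f)$ has range in $B$. Then (g3) gives $\Omega(z)=\Omega(f)$, and hence $R(v')=R(v)$. Consequently
$$\mathcal Z=\{A_zR(v):z\in F\}\quad\text{for some nonempty }F\subseteq\mathcal U^{2N}.\tag{4}$$

**Lemma A.3.** *There is an invertible $G$ with $HG=H$, $G\hat{\mathcal Z}=\mathcal Z$ and $G\hat{\mathcal A}\hat{\mathcal Z}=\mathcal A\mathcal Z$.*

*Proof.* By Lemma A.2, $\Gamma(vf)=\hat\Gamma(v_0f_0)$ for some words with $|v_0|=N-1$ and $|f_0|=2N$. Equations (1) and (2) give an invertible $G$ with
$$\hat\Omega(f_0)=\Omega(f)G,\qquad \operatorname{range}\big(\hat\sigma^2\hat\Sigma(f_0)-\sigma^2\Sigma(f)\big)\subseteq B.\tag{5}$$
Block $0$ of the first equation says that $HG=H$.

Take $Z\in\hat{\mathcal Z}$, respectively $Z\in\hat{\mathcal A}\hat{\mathcal Z}$. It is produced by a word $\hat s$ of length $3N-1$, respectively $3N$. By Lemma A.2,
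$$\hat\Gamma(\hat sf_0)=\Gamma(sw)$$
for some words with $|s|=|\hat s|$ and $|w|=2N$. The first $3N-1$ letters of $s$ have covariance $\Gamma^\circ$. So $s$ produces a matrix $Z'\in\mathcal Z$, respectively $Z'\in\mathcal A\mathcal Z$.

By (1) and (5),
$$\Omega(w)Z'=\Omega(f)GZ.$$
Since $Z$ has rank $N$, the range of $\Omega(w)$ is $B$. By (2) and (5), $\Sigma(w)-\Sigma(f)$ has range in $B$. Condition (g3) gives $\Omega(w)=\Omega(f)$, so $Z'=GZ$. We have shown that
$$G\hat{\mathcal Z}\subseteq\mathcal Z,\qquad G\hat{\mathcal A}\hat{\mathcal Z}\subseteq\mathcal A\mathcal Z.$$

This argument used two facts about $\mathcal Z$ and $\hat{\mathcal Z}$: they are defined by a common covariance, and their members have rank $N$. We can therefore repeat it with the models exchanged, using the second model's own words $\hat v,\hat f$ and keeping $\Gamma^\circ$ fixed. This gives injections in the opposite direction. The sets are finite, so both inclusions are equalities. ∎

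**Lemma A.4.** *$G\hat{\mathcal A}G^{-1}=\mathcal A$ and $K=\hat K$.*

*Proof.* Put $\mathcal A'=G\hat{\mathcal A}G^{-1}$. Lemma A.3 gives $\mathcal A'\mathcal Z=\mathcal A\mathcal Z$.

By (4), (g4) and the full row rank of $R(v)$, we have $|\mathcal Z|=|F|$, $|\mathcal A|=K^N$ and $|\mathcal A\mathcal Z|=|\mathcal A||\mathcal Z|$. Hence $|\mathcal A|\le|\mathcal A'|=|\hat{\mathcal A}|$. Exchanging the models throughout this subsection gives the reverse inequality. So $K=\hat K$, and multiplication is injective on $\mathcal A'\times\mathcal Z$ as well.

Summing $m$-th Kronecker powers over the common product set gives
$$\Big(\sum_{A\in\mathcal A}A^{\otimes m}-\sum_{A\in\mathcal A'}A^{\otimes m}\Big)\Big(\sum_{z\in F}A_z^{\otimes m}\Big)R(v)^{\otimes m}=0.$$
For $m\le K^N$, conditions (g1) and (g5) let us cancel the last two factors.

Choose a linear functional $\ell$ that is injective on $\mathcal A\cup\mathcal A'$. The sets $\ell(\mathcal A)$ and $\ell(\mathcal A')$ have $K^N$ elements each, and their first $K^N$ power sums agree. They coincide by Newton's identities, so $\mathcal A=\mathcal A'$. ∎

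### A.5 Proof of Theorem 4.4

The columns of $A(u)$ are selected by separate coordinates of $u$. So $\operatorname{conv}\mathcal A$ is a Cartesian product of $N$ polytopes, one for each column. Each factor has positive dimension, by (a1) and $K\ge2$.

An edge of a product of polytopes is an edge of one factor times vertices of the others. Hence every edge of $\operatorname{conv}\mathcal A$ is parallel to a nonzero matrix $ce_i^\top$, and every $i$ occurs. The same holds for $\operatorname{conv}\hat{\mathcal A}$.

By Lemma A.4, the map $X\mapsto GXG^{-1}$ takes edges to edges. Thus each row $e_i^\top G^{-1}$ is proportional to some $e_j^\top$, and $G$ is a permutation matrix times a diagonal matrix. Since $HG=H$, it fixes the observed coordinates.

Conjugation by such a matrix only relabels and rescales the hidden variables. It matches the $K$ possible columns of each variable in the two models. Their off-diagonal supports are the sets of children, which gives the permutations of Definition 4.1 and the statement about slopes. ∎

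## B Proof of Theorem 4.5

Label the silent state of $h$ as state $1$, and let $y_t$ collect the other $N-1$ variables. In both models, draw the states of those variables independently and uniformly. Define the *record*
$$\mathcal R_t=\Big(y_{1:t},\ s_{1:t-1},\ \big(x^{(h)}_r:\ r<t,\ s^{(h)}_r\ne1\big)\Big).$$

**Construction.** Suppose that the mechanisms have been defined before time $t$. Let $q_t$ and $\hat q_t$ be the conditional densities of $x^{(h)}_t$ given $\mathcal R_t$ in the two models. We use the versions given by Bayes' formula, which are positive by (6) below.

For each $k\ge2$, let the probability of $s^{(h)}_t=k$ in the two models be
$$\frac1K\min\Big\{1,\frac{\hat q_t(x^{(h)}_t)}{q_t(x^{(h)}_t)}\Big\}\qquad\text{and}\qquad\frac1K\min\Big\{1,\frac{q_t(x^{(h)}_t)}{\hat q_t(x^{(h)}_t)}\Big\}.$$
State $1$ receives the remaining probability, which lies in $[1/K,1]$.

**Equality of laws.** The record $\mathcal R_1=y_1$ has the same law in both models. Given $\mathcal R_t$, the joint density of $x^{(h)}_t$ and $s^{(h)}_t=k$ is $K^{-1}\min\{q_t,\hat q_t\}$ in both, for every $k\ge2$. The conditional probability of state $1$ therefore agrees as well.

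Given $x_{1:t}$ and $s_{1:t}$, the observation $y_{t+1}$ is Gaussian with covariance $\sigma^2I$. Its mean is the same function in both models of $y_t$, of $s_t$, and of $x^{(h)}_t$ when $s^{(h)}_t\ne1$. So the conditional law of $\mathcal R_{t+1}$ given $\mathcal R_t$ is the same in both. By induction, $y_{1:T}$ has the same law.

**Tail bound.** Let $g_t$ and $\hat g_t$ be the Gaussian conditional densities of $x^{(h)}_t$ given the record when the state path is fixed in advance. The true posterior of the unrecorded values is their Gaussian posterior, reweighted by the earlier state probabilities. The factors from non-silent times depend only on the record and cancel on normalisation. The factors from silent times lie in $[1/K,1]$. Therefore
$$K^{-t}\le q_t/g_t\le K^t,\qquad K^{-t}\le\hat q_t/\hat g_t\le K^t.\tag{6}$$

For a fixed state path, $\log(\hat g_t/g_t)$ is a quadratic polynomial in $x_{1:t}$. Its coefficients are continuous in the weights and vanish when the two models coincide. There are finitely many paths of length at most $T$. So for sufficiently small weight changes,
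$$|\log(\hat g_t/g_t)|\le\delta\,(1+\|x_{1:t}\|^2)\quad\text{for all }t\le T.$$
Together with (6), this shows that every state configuration has probability at least
$$K^{-N-2T}e^{-\delta}\exp(-\delta\|x_{1:t}\|^2)$$
in both models. ∎
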